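# DCR: A Polynomial-Time Algorithm for Exact Recovery of Noisy-OR Networks with Heavily Overlapping Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a two-layer noisy-OR network from samples of its observed layer, when the graph, weights, priors and leak probabilities are all unknown. Arora et al. (2017) gave a polynomial-time algorithm for random networks, but its error does not vanish as the sample size grows. Earlier consistent algorithms require bounded fan-in, or small sets of observed nodes that only one cause couples. This paper removes both limitations for networks with bounded edge weights, unsaturated observed nodes and at least logarithmically many children per cause. The only restriction on overlap is that no cause has almost all of its children in common with another single cause. First, we show that marginals of logarithmic order are necessary for this class, so that triplet and quartet methods cannot learn it. Second, we propose Damped Cross-Ratios (DCR), an algorithm that recovers the graph exactly and all parameters to accuracy $\varepsilon$, with time and sample size polynomial in the size of the model and proportional to $\varepsilon^{-2}$. Finally, we deduce that random networks can be learned without systematic error, even when causes outnumber observed nodes.

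## 1 Introduction

A noisy-OR network explains binary observations through independent binary causes (Pearl, 1988). Each active cause switches on each of its children with some probability, and a child may also be switched on by its own background noise, called the leak. The best-known example is the QMR-DT network of diseases and findings (Shwe et al., 1991).

This paper concerns the recovery of such a network when the causes are never observed. The main difficulty is overlap. A finding such as fever has many causes, and related diseases share most of their findings. Jernite et al. (2013) avoid overlap by looking for four children of a cause, no two of which have another parent in common. Arora et al. (2017) allow overlap in a random graph, but approximate the model by a low-rank one, which leaves an error that further samples do not reduce. These works leave open whether networks with pervasive overlap can be learned both consistently and in polynomial time.

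We answer this question affirmatively for weights bounded away from zero and one.

- Firstly, we construct networks with no child set in common whose marginals agree up to order $\frac15\log_2 m$, where $m$ is the number of causes. Statistics of bounded order are therefore insufficient.
- Secondly, we give a polynomial-time algorithm that recovers the exact graph and estimates all parameters at the parametric rate. Two causes may share 99% of their children, the fan-in is unbounded, and the priors may be as large as $1/2$. The weight matrix need not be random or of full rank.
- Finally, we specialize this guarantee to random graphs with arbitrary bounded weights. It holds for any polynomial number of causes, and its error tends to zero.

### 1.1 Related Work

The product formula for the probability that a set of findings is absent underlies the Quickscore algorithm (Heckerman, 1989). Kearns and Mansour (1998) recovered the structure for bounded fan-in and finitely many weight values. Halpern and Sontag (2013) learned the parameters of known structures from singly coupled triplets, and Jernite et al. (2013) learned unknown structures from singly coupled quartets. From these two papers we take the idea of subtracting causes that have already been learned. Jernite et al. also condition a pairwise statistic on one absent finding. Our damping step conditions on logarithmically many.

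Arora et al. (2017) decompose a third-order pointwise mutual information (PMI) tensor. Their network is random, with edge density $\zeta$, a common prior $p$, and fewer causes than observed nodes. They recover each weight vector with relative error $\tilde O(p\sqrt{\zeta m})$. Our statistic extends their PMI tensor to higher orders, and we use the same series expansion of the logarithm. Lin and Xu (2026) study identifiability of Boolean factor models without pure nodes.

Guessing a small random subset of a hidden community is a device used by Arora et al. (2012). Sets of coordinates that single out one feature appear in the quasi-polynomial dictionary learning algorithm of Arora et al. (2014). Here we must find such sets in polynomial time, from a statistic in which different causes can cancel one another.

## 2 Preliminaries and Problem Statement

For a vector $v$ and a set $S$, let $v^S \triangleq \prod_{j\in S}v_j$. We write $P+j$ for $P\cup\{j\}$. Running times count arithmetic operations, including $\exp$ and $\ln$. All proofs are in the appendices.

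### 2.1 System Model

The hidden causes $X_1,\dots,X_m\in\{0,1\}$ are independent, with $\Pr(X_i=1)=p_i$. Given $X$, the observed nodes $Y_1,\dots,Y_d\in\{0,1\}$ are independent, with

$$\Pr(Y_j=0\mid X)=(1-q_j)\prod_{i=1}^m f_{ij}^{X_i},\qquad f_{ij}\triangleq 1-a_{ij}.$$

Here $q_j$ is the leak probability of node $j$, and $a_{ij}$ is an edge weight. The child set of cause $i$ is $C_i\triangleq\{j:a_{ij}>0\}$, and its odds are $r_i\triangleq p_i/(1-p_i)$. We say that $i$ *covers* $P$ if $P\subseteq C_i$.

The learner knows constants $\alpha,\beta\in(0,1/2]$ and $\gamma\in(0,1]$, and an integer $K\ge\max\{m,d,100\}$. It does not know $m$. Define

$$L\triangleq\lceil 6\gamma^{-1}\ln K\rceil,\qquad H\triangleq\lceil 8L/\alpha\rceil,\qquad \ell\triangleq L+H+2 .$$

Thus $\ell=O(\ln K/(\alpha\gamma))$. We impose the following properties.

- **P1** (*Bounded priors*): $1/K\le p_i\le 1/2$ for all $i$.
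- **P2** (*Bounded weights*): $\alpha\le a_{ij}\le1-\alpha$ for all $j\in C_i$.
- **P3** (*No saturation*): $\Pr(Y_j=0)\ge\beta$ for all $j$.
- **P4** (*No near-containment*): $|C_i\setminus C_k|\ge\gamma|C_i|$ for all $i\ne k$.
- **P5** (*Enough children*): $|C_i|\ge10\ell$ for all $i$.

The child sets may have very different sizes. Property P4 constrains only pairs of causes, so the children of one cause may be covered many times over by the other causes together.

### 2.2 Problem Statement

Given $n$ independent samples of $Y$, we wish to output the family $\{C_1,\dots,C_m\}$ exactly, together with every $p_i$, $a_{ij}$ and $q_j$ to within $\varepsilon$. We ask two questions.

(a) Marginals of what order must an estimator use?

(b) Are polynomial time and polynomially many samples sufficient?

Section 3 treats (a), and Sections 4 and 5 treat (b).

## 3 Impossibility Result

**Theorem 1 (Necessary Order of Marginals).** *For every sufficiently large power of two $m$, there are two networks with $m$ causes and $d=4m\log_2m$ observed nodes such that:*

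*(i) both satisfy P1–P5 with $\alpha=\beta=1/2$, $\gamma=1/10$ and $K=d$;*

*(ii) no child set of one is a child set of the other;*

*(iii) they have the same marginal on every set of at most $\frac15\log_2m$ observed nodes.*

The child sets come from two cosets of a linear code. The distance of the code gives P4, and its dual distance makes the marginals agree. In particular, quartet tests and third-order tensors cannot distinguish the two networks, even with infinitely many samples.

## 4 Cross-Ratios and our Sufficiency Result

**Theorem 2 (Polynomial-Time Exact Recovery).** *There is an absolute constant $c_0$ such that the following holds with*

$$c\triangleq \frac{c_0}{\alpha\gamma}\ln\frac1{\alpha\beta}.$$

*For every network satisfying P1–P5 and every $\varepsilon\in(0,1]$, Algorithm 1 uses at most $K^c/\varepsilon^2$ samples and operations. With probability at least $1-5/K$, it outputs exactly the child sets $C_1,\dots,C_m$, in some order, and estimates every $p_i$, $a_{ij}$ and $q_j$ to within $\varepsilon$.*

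The algorithm uses marginals of order at most $\ell=O(\log K)$, which is optimal up to a constant factor by Theorem 1. There are quasi-polynomially many such marginals, so it must choose adaptively which ones to inspect.

**Corollary 1 (Random Networks).** *For every $\alpha$ there is a constant $A$ with the following property. Let each edge be present independently with probability $\zeta\le1/2$, where $\zeta m\ge\ln K$ and $\zeta d\ge A\ln K$. With probability at least $1-1/K$ over the graph, Theorem 2 applies with $\beta=e^{-12}/2$ and $\gamma=1/6$ to every choice of weights in $[\alpha,1-\alpha]$, priors in $[1/K,1/(\zeta m)]$ and leaks in $[0,1/2]$.*

We now introduce the statistic on which the algorithm is based. Let $M(S)\triangleq\Pr(Y_j=0\text{ for all }j\in S)$. Independence of the causes gives

$$M(S)=\prod_{j\in S}(1-q_j)\prod_{i=1}^m(1-p_i)\big(1+r_if_i^S\big). \tag{1}$$

**Definition 1 (Log Cross-Ratio).** For disjoint sets $P,N$ of observed nodes with $|P|\ge2$, let

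$$\Lambda(P,N)\triangleq\sum_{U\subseteq P}(-1)^{|U|}\ln M(N\cup U),$$

$$\lambda_i(P,N)\triangleq\sum_{U\subseteq P}(-1)^{|U|}\ln\big(1+r_if_i^{N\cup U}\big).$$

**Proposition 1 (Decomposition of Cross-Ratios).**

*(a) $\Lambda(P,N)=\sum_{i\text{ covers }P}\lambda_i(P,N)$.*

*(b) If $i$ covers $P$ and $\eta\triangleq 2^{|P|}r_if_i^N\le1/2$, then*

$$\lambda_i(P,N)=r_if_i^Na_i^P\,(1+E)\quad\text{with } |E|\le\eta. \tag{2}$$

*(c) If $i$ covers $P$ and $|P|=2$, then $\lambda_i(P,\emptyset)\ge r_ia_i^P/5$.*

Part (a) removes the unknown leaks, together with every cause that misses a node of $P$. The remaining terms can have either sign. Part (b) shows that a term is positive if its cause is rare, or if it has been *damped* by placing many of its children in $N$.

Define the threshold $\theta\triangleq\alpha^{\ell}/(4K)$. By P1 and P2,

$$\lambda_i(P,N)\ge2\theta\quad\text{in cases (b) and (c), whenever }|P|+|N|\le\ell. \tag{3}$$

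## 5 Damped Cross-Ratios (DCR)

The algorithm has three subroutines. PROPOSE searches for a child set, CERTIFY checks a candidate, and FIT estimates the parameters of one cause. They use the constants

$$T\triangleq\lceil\log_2K\rceil,\qquad \tau\triangleq\frac{\alpha}{256\ln(1/\beta)},\qquad \omega\triangleq\frac{(\tau/2)^\ell}{4KT},$$

$$R\triangleq K\Big\lceil\frac{2\ln K}{\omega}\Big\rceil,\qquad \varepsilon_1\triangleq\frac{\varepsilon\theta}{8K^3},\qquad \xi\triangleq\frac{\theta\varepsilon_1}{8\ell}.$$

Let $\hat M$ and $\hat\Lambda$ be the empirical versions of $M$ and $\Lambda$. Let $\mathcal E$ be the event that

$$|\ln\hat M(S)-\ln M(S)|\le2^{-\ell}\xi\quad\text{for all }|S|\le\ell .$$

On $\mathcal E$, we have $|\hat\Lambda(P,N)-\Lambda(P,N)|\le\xi$ whenever $|P|+|N|\le\ell$. Propositions 2–4 concern a fixed sample in $\mathcal E$, and their probabilities refer to the random choices of the algorithm.

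A *probe* from a set $W$ is a uniformly random pair $(Q,N)$ of disjoint subsets of $W$ with $|Q|=L$ and $|N|=H$. Its *closure* is

$$\mathrm{cl}(Q,N)\triangleq Q\cup N\cup\{j\notin Q\cup N:\hat\Lambda(Q+j,N)\ge\theta\}.$$

> **Algorithm 1: DCR**
>
> 1. Start with an empty list $\mathcal F$ of causes.
> 2. Repeat $R$ times: run PROPOSE. If it returns a set $\hat C$ that is not yet listed, and CERTIFY accepts $\hat C$, add $\hat C$ to $\mathcal F$ with the parameters given by FIT.
> 3. Estimate each leak from
> $$\ln(1-\hat q_j)=\min\Big\{0,\ \ln\hat M(\{j\})-\sum_{i\in\mathcal F}\ln(1-\hat p_i\hat a_{ij})\Big\}.$$

### 5.1 Proposing a Child Set

We describe a cause by the coordinates $u=\ln r_i$ and $z_j=\ln(a_{ij}/f_{ij})$ for $j\in C_i$. Call $\mathcal F$ *accurate* if it lists only true child sets, with all coordinates correct to within $\varepsilon_1$. Let $\hat\lambda_i$ be $\lambda_i$ evaluated at the listed parameters. The *pool* of a nonempty set $P$ is

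$$V(P)\triangleq\Big\{j\notin P:\ \hat\Lambda(P+j,\emptyset)-\sum_{i\in\mathcal F}\hat\lambda_i(P+j,\emptyset)\ge\theta\Big\}.$$

> **PROPOSE**
>
> 1. Choose $t\in\{1,\dots,T\}$ and an observed node $j_1$ independently and uniformly. Set $P=\{j_1\}$.
> 2. While $|P|<t$, add a uniformly random element of $V(P)$ to $P$.
> 3. Draw a probe from $V(P)$ and return its closure.
>
> If a pool is too small for the required draw, return nothing.

**Proposition 2 (Success of a Proposal).** *If $\mathcal F$ is accurate and some cause is unlisted, then PROPOSE returns the child set of an unlisted cause with probability at least $\omega$.*

The proof rests on a dichotomy. If some cause occupies a constant fraction of the pool, a probe falls within its child set with inverse-polynomial probability. Otherwise, each cause survives the next step with probability less than $\tau$. A cause can contribute a negative term at step $t$ only if its odds exceed about $2^{-t}$, and by P3 only $O(2^t)$ parents of $j_1$ are that likely. These causes are therefore eliminated before they can produce a cancellation.

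### 5.2 Certifying a Candidate

> **CERTIFY**($\hat C$)
>
> Reject if $|\hat C|<10\ell$. Otherwise draw $\lceil8\ln(RK)\rceil$ independent probes from $\hat C$, and accept if more than half of them have closure $\hat C$.

**Proposition 3 (Correctness of Certification).** *For every set $\hat C$, CERTIFY decides correctly whether $\hat C$ is a child set with probability at least $1-1/(RK)$.*

### 5.3 Fitting the Parameters

Damping makes the error $E$ in (2) small, but not zero. We remove it by a fixed-point iteration.

Fix a child set $C$, and drop the index of its cause. Let $\mathcal B$ be the box of all $x=(u,z)$ with $-\ln K\le u\le0$ and $|z_j|\le\ln\frac{1-\alpha}{\alpha}$ for $j\in C$. For disjoint $P,N\subseteq C$ with $2\le|P|\le L+1$ and $|N|\ge H$, define the explicit function

$$e_{P,N}(x)\triangleq\ln\frac{\lambda(P,N)}{rf^Na^P},$$

where the right side is evaluated at the parameters $x$. If no other cause covers $Q$, then for $j\in C\setminus(Q\cup N)$ the true parameters satisfy

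$$z_j=\ln\Lambda(Q+j,N)-\ln\Lambda(Q,N+j)-e_{Q+j,N}(x)+e_{Q,N+j}(x), \tag{4}$$

$$u=\ln\Lambda(Q,N)-\ln\big(f^Na^Q\big)-e_{Q,N}(x). \tag{5}$$

> **FIT**($C$)
>
> Draw two mutually disjoint probes from $C$, uniformly at random. Start from any $x\in\mathcal B$, and repeat the following $\lceil\log_2(6\ln K/\varepsilon_1)\rceil$ times, with $\hat\Lambda$ in place of $\Lambda$.
>
> 1. For each $j\in C$, compute $z_j'$ from (4), using a probe that does not contain $j$. Clip it to its range in $\mathcal B$.
> 2. Compute $u'$ from (5), using the first probe and evaluating $f^Na^Q$ at $z'$. Clip it to its range.
> 3. Replace $x$ by $(u',z')$.

**Proposition 4 (Accuracy of the Fit).** *If $C$ is a child set, then with probability at least $1-2K^{-2}$, FIT returns all coordinates of its cause to within $\varepsilon_1$.*

FIT does not use the estimates of any other cause. Subtraction serves only to guide the search, so estimation errors do not compound as causes are added.

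## 6 Discussion and Future Work

Three questions remain. First, our exponent depends on $\alpha$, $\beta$ and $\gamma$ and is large, and we have not tried to optimize it. Second, P2 excludes very weak edges. The random model of Arora et al. (2017) bounds the nonzero weights from below only on average, and Corollary 1 does not cover that generality. Finally, P4 and P5 exclude nested or very small child sets, some of which the quartet method can handle. It would be useful to have one algorithm for both kinds of network.

## References

Arora, S., Bhaskara, A., Ge, R., and Ma, T. More algorithms for provable dictionary learning. arXiv preprint, 2014.

Arora, S., Ge, R., Ma, T., and Risteski, A. Provable learning of noisy-or networks. *STOC*, 2017.

Arora, S., Ge, R., Sachdeva, S., and Schoenebeck, G. Finding overlapping communities in social networks: Toward a rigorous approach. *EC*, 2012.

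Halpern, Y. and Sontag, D. Unsupervised learning of noisy-or Bayesian networks. *UAI*, 2013.

Heckerman, D. A tractable inference algorithm for diagnosing multiple diseases. *UAI*, 1989.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Jernite, Y., Halpern, Y., and Sontag, D. Discovering hidden variables in noisy-or networks using quartet tests. *NIPS*, 2013.

Kearns, M. and Mansour, Y. Exact inference of hidden structure from sample data in noisy-OR networks. *UAI*, 1998.

Lin, M. and Xu, G. Characterizing identifiability in Boolean factor models. arXiv:2610.02682, 2026.

Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Shwe, M. A., et al. Probabilistic diagnosis using a reformulation of the INTERNIST-1/QMR knowledge base. *Methods of Information in Medicine*, 30:241–255, 1991.

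## Appendix A. Proof of Theorem 1

Let $b=2\log_2m$, and let $\mathcal C$ be a uniformly random subspace of $\mathbb F_2^b$ of dimension $b/2$. A fixed nonzero vector lies in $\mathcal C$ with probability at most $2^{-b/2}$, and the same holds for $\mathcal C^\perp$. By the entropy bound, at most $2^{0.47b}$ vectors have weight at most $b/10$. For large $b$ we can therefore fix $\mathcal C$ so that every nonzero word of $\mathcal C$ and of $\mathcal C^\perp$ has weight greater than $b/10$.

Index the observed nodes by $[b]\times\mathbb F_2\times[m]$, so that $d=2bm$. For $x\in\mathbb F_2^b$, let

$$C_x=\{(l,x_l,v):l\in[b],\ v\in[m]\}.$$

The first network has the child sets $C_x$ with $x\in\mathcal C$. The second uses a coset $\mathcal C+y$ with $y\notin\mathcal C$. In both, all priors are $1/m$, all weights are $1/2$, and all leaks are zero.

Claim (ii), P1 and P2 are immediate. Property P3 follows from $\Pr(Y_j=0)\ge(1-\frac1{2m})^m\ge\frac12$. For distinct words $x,x'$ in one coset, $|C_x\setminus C_{x'}|$ is $m$ times their Hamming distance, which gives P4. Finally, $|C_x|=bm$ while $\ell=O(b)$, so P5 holds for large $m$.

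Let $|S|\le b/10$, and let $I\subseteq[b]$ be the set of first coordinates of the nodes in $S$. The projection of $\mathcal C$ onto $\mathbb F_2^I$ is surjective, since otherwise a nonzero word of $\mathcal C^\perp$ would be supported in $I$. Each element of $\mathbb F_2^I$ thus occurs exactly $m2^{-|I|}$ times as a projection, in either coset. The number $|S\cap C_x|$ depends only on $x_I$, so

$$M(S)=\prod_x\Big(1-\frac1m+\frac1m2^{-|S\cap C_x|}\Big)$$

is the same for both networks. By inclusion–exclusion, these values determine all marginals of order at most $b/10=\frac15\log_2m$. ∎

## Appendix B. Proof of Proposition 1

(a) The sum $\sum_{U\subseteq P}(-1)^{|U|}g(U)$ vanishes if, for some $j\in P$, the value $g(U)$ does not depend on whether $j\in U$. Take logarithms in (1) with $S=N\cup U$. Since $|P|\ge2$, this observation removes the constants and each leak term. It also removes each cause with $f_{ij}=1$ for some $j\in P$.

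(b) Drop the index $i$, and let $\rho=rf^N\le1/8$. Expanding the logarithm gives

$$\lambda(P,N)=\sum_{k\ge1}\frac{(-1)^{k-1}\rho^k}{k}\prod_{j\in P}(1-f_j^k).$$

The first term is $\rho a^P$. Hence (2) holds with $E=\sum_{k\ge2}E_k$, where

$$E_k=\frac{(-\rho)^{k-1}}{k}\prod_{j\in P}\big(1+f_j+\dots+f_j^{k-1}\big). \tag{6}$$

Each factor of the product is at most $k\le2^{k-1}$, so $|E_k|\le\eta^{k-1}/k$. Therefore $|E|\le\frac{\eta}{2(1-\eta)}\le\eta$.

(c) For $P=\{j,j'\}$, direct computation gives

$$\lambda(P,\emptyset)=\ln\Big(1+\frac{ra_ja_{j'}}{(1+rf_j)(1+rf_{j'})}\Big).$$

Since $r\le1$, this is at least $\ln(1+ra^P/4)\ge ra^P/5$. ∎

## Appendix C. Proof of Proposition 2

A uniformly random $L$-subset of a set $W$ lies in a given subset of relative size $s$ with probability at most $s^L$. Since $(1-\gamma/2)^L\le K^{-3}$, a probe $(Q,N)$ from $W$ satisfies

$$\Pr\big(\text{some cause }k\text{ with }|C_k\cap W|\le(1-\gamma/2)|W|\text{ covers }Q\big)\le K^{-2}. \tag{7}$$

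We also need the following description of closures.

**Lemma 1.** *Suppose that $\mathcal E$ holds, and that every cause $i$ covering $Q$ has $|N\cap C_i|\ge H/4$. Then*

$$\mathrm{cl}(Q,N)=Q\cup N\cup\bigcup_{i\text{ covers }Q}C_i .$$

*Proof.* Every cause covering $Q$ satisfies

$$2^{L+1}r_if_i^N\le2^{L+1}(1-\alpha)^{H/4}\le2^{L+1}e^{-2L}\le1/2 .$$

Let $j\notin Q\cup N$. By Proposition 1 and (3), $\Lambda(Q+j,N)$ is zero if no cause covers $Q+j$, and is at least $2\theta$ otherwise. Since $\xi<\theta$, the threshold separates these cases. ∎

We prove the proposition in three steps.

**Step 1: When the pool is exact.** Let $\mathcal U(P)$ be the set of unlisted causes covering $P$, and define the ideal pool

$$V^*(P)\triangleq\bigcup_{i\in\mathcal U(P)}C_i\setminus P .$$

Call $P$ *clean* if $|P|=1$, or if $r_i\le2^{-|P|-2}$ for every $i\in\mathcal U(P)$. We claim that $V(P)=V^*(P)$ for every clean $P$ with $|P|\le T$.

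Each function $\ln(1+rf^U)$ is 1-Lipschitz in each of the coordinates $u$ and $z_j$. Since $\mathcal F$ is accurate, each listed cause satisfies

$$|\hat\lambda_i(P+j,\emptyset)-\lambda_i(P+j,\emptyset)|\le2^{T+1}(T+2)\varepsilon_1\le4K^2\varepsilon_1 .$$

The statistic defining $V(P)$ is therefore within $\xi+4K^3\varepsilon_1<\theta$ of

$$\sum_{i\in\mathcal U(P+j)}\lambda_i(P+j,\emptyset).$$

This sum is zero if $j\notin V^*(P)$. Otherwise it is nonempty, and each term is at least $2\theta$ by cleanliness and (3). The claim follows.

**Step 2: Reaching a dense pool.** With probability at least $1/K$, the node $j_1$ has an unlisted parent. Fix such a $j_1$.

Consider the ideal process in which $P_1=\{j_1\}$, and $P_{s+1}$ is obtained by adding a uniform element of $V^*(P_s)$ to $P_s$. By construction, $\mathcal U(P_s)$ is never empty. By P5, the process is defined for all $s\le T+1$.

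Call $P$ *dense* if some $i\in\mathcal U(P)$ has $|C_i\setminus P|\ge\tau|V^*(P)|$. Let $\sigma$ be the first $s\le T$ for which $P_s$ is dense, and let $\sigma=T+1$ if there is none.

When $P_s$ is not dense, each cause in $\mathcal U(P_s)$ covers $P_{s+1}$ with conditional probability less than $\tau$. By induction, every unlisted cause $i$ satisfies

$$\Pr\big(\sigma\ge s\text{ and }i\text{ covers }P_s\big)\le\tau^{s-1}. \tag{8}$$

Since $\mathcal U(P_{T+1})$ is nonempty, it follows that $\Pr(\sigma=T+1)\le K\tau^T\le1/4$.

Next, P3 gives

$$\beta\le\prod_i(1-p_ia_{ij_1})\le\exp\Big(-\sum_ip_ia_{ij_1}\Big).$$

Using $r_i\le2p_i$ and P2, we obtain

$$\sum_{i:\,j_1\in C_i}r_i\le B\triangleq\frac{2\ln(1/\beta)}{\alpha}.$$

Thus at most $2^{s+2}B$ parents of $j_1$ have $r_i>2^{-s-2}$. Since $\tau=1/(128B)\le1/4$, (8) yields

$$\Pr\big(P_s\text{ is not clean for some }s\le\sigma\big)\le\sum_{s\ge2}2^{s+2}B\tau^{s-1}=\frac{16B\tau}{1-2\tau}\le\frac14 .$$

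With probability at least $1/2$, therefore, $\sigma\le T$ and $P_1,\dots,P_\sigma$ are all clean. By Step 1, PROPOSE can be coupled to follow the ideal process for as long as the sets are clean. Its independent choice of $t$ equals $\sigma$ with probability $1/T$. Altogether, with probability at least $1/(2KT)$, it reaches its last step with a dense set $P$, $|P|\le T$, and $V(P)=V^*(P)$.

**Step 3: Isolating a cause.** Fix $i\in\mathcal U(P)$ such that $W\triangleq C_i\setminus P$ has $|W|\ge\tau|V(P)|$. We have $W\subseteq V(P)$ and $|W|\ge10\ell-T\ge2\ell$. The probe therefore lies in $W$ with probability

$$\prod_{s=0}^{L+H-1}\frac{|W|-s}{|V(P)|-s}\ge(\tau/2)^\ell .$$

Conditionally on this event, it is a probe from $W$. By P5, $T\le\gamma|C_i|/2$. Hence P4 gives, for every $k\ne i$,

$$|W\setminus C_k|\ge\gamma|C_i|-T\ge\gamma|W|/2 .$$

By (7), with conditional probability at least $1/2$, no cause other than $i$ covers $Q$. Lemma 1 then gives $\mathrm{cl}(Q,N)=C_i$. The product of the three probabilities is at least $(\tau/2)^\ell/(4KT)=\omega$. ∎

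## Appendix D. Proof of Proposition 3

We use Hoeffding's inequality (Hoeffding, 1963) in the following form. The mean of $h$ values in $[0,1]$, drawn independently or without replacement, deviates from its expectation by at least $s$ in a given direction with probability at most $e^{-2hs^2}$.

Sets with fewer than $10\ell$ elements are correctly rejected, by P5. For any other set, it suffices to show that one probe votes incorrectly with probability at most $1/4$. The majority is then wrong with probability at most $e^{-\lceil8\ln(RK)\rceil/8}\le1/(RK)$.

Suppose first that $\hat C=C_i$. By P4 and (7), with probability at least $1-K^{-2}$ only $i$ covers $Q$. Lemma 1 then gives $\mathrm{cl}(Q,N)=\hat C$.

Now suppose that $\hat C$ is not a child set. Call cause $i$ *large* if $|C_i\cap\hat C|>(1-\gamma/2)|\hat C|$. At most one large cause has $C_i\subseteq\hat C$. Indeed, two such causes $i\ne k$ would satisfy

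$$|C_i\setminus C_k|\le|\hat C\setminus C_k|<\gamma|\hat C|/2<\gamma|C_i|,$$

contradicting P4. If such a cause exists, call it $i_0$ and fix a node $j_0\in\hat C\setminus C_{i_0}$.

We exclude three events.

1. Some cause that is not large covers $Q$. By (7), this has probability at most $K^{-2}$.
2. Some large cause has $|N\cap C_i|<H/4$. A large cause contains more than half of $\hat C$, so this has probability at most $Ke^{-H/8}\le K^{-2}$.
3. The node $j_0$ exists and lies in $N$. This has probability at most $H/|\hat C|\le1/10$.

Their total probability is less than $1/4$.

Suppose that none of them occurs and that $\mathrm{cl}(Q,N)=\hat C$. Lemma 1 applies. Since $|\hat C|>L+H$, some cause covers $Q$. Every such cause is large and has its child set inside $\hat C$, so it equals $i_0$. Hence $\hat C=C_{i_0}\cup N$. This forces $j_0\in N$, a contradiction. ∎

## Appendix E. Proof of Proposition 4

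Each of the two pairs drawn by FIT is marginally a probe from $C$. By P4 and (7), with probability at least $1-2K^{-2}$, no other cause covers either set $Q$. Assume this. Then (4) and (5) hold at the true parameter vector $x^*\in\mathcal B$.

Property P5 implies $1/\alpha\le\ell\le d\le K$. For every $x\in\mathcal B$ and every pair $(P,N)$ used by FIT,

$$2^{|P|}rf^N\le\eta_0\triangleq2^{L+1}e^{-8L}\le e^{-6L}\le K^{-36}.$$

Thus Proposition 1(b) applies throughout $\mathcal B$, and $e_{P,N}=\ln(1+E)$ is well defined there.

We first bound its derivatives. We have $\partial\ln f_j/\partial z_j=-a_j$ and $\partial\ln a_j/\partial z_j=f_j$, both of absolute value at most one. It follows from (6) that every partial derivative of $\ln|E_k|$ has absolute value at most $k-1$. Since $|E_k|\le\eta_0^{k-1}/k$, the differentiated series converges uniformly, and every partial derivative of $E$ is bounded in absolute value by

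$$\sum_{k\ge2}\eta_0^{k-1}\le2\eta_0 .$$

Moreover, $1+E\ge1/2$, and $E$ depends on at most $\ell$ coordinates. Hence $e_{P,N}$ is $4\ell\eta_0$-Lipschitz on $\mathcal B$ in the maximum norm.

By (3), every value of $\Lambda$ used by FIT is at least $2\theta$. As $\xi\le\theta$, we obtain $|\ln\hat\Lambda-\ln\Lambda|\le\xi/\theta$.

Let $\Delta=\|x-x^*\|_\infty$ at the start of an iteration. Clipping cannot increase the distance to $x^*$, so (4) and (5) give

$$\|z'-z^*\|_\infty\le\frac{2\xi}{\theta}+8\ell\eta_0\Delta,$$

$$|u'-u^*|\le\frac{\xi}{\theta}+(\ell-2)\|z'-z^*\|_\infty+4\ell\eta_0\Delta .$$

The error after the iteration is therefore at most

$$\frac{2\ell\xi}{\theta}+8\ell^2\eta_0\Delta\le\frac{\varepsilon_1}{4}+\frac\Delta2 .$$

The diameter of $\mathcal B$ is at most $3\ln K$. After $s$ iterations the error is at most $\varepsilon_1/2+2^{-s}\cdot3\ln K$, which is at most $\varepsilon_1$ for the prescribed number of iterations. ∎

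## Appendix F. Proofs of Theorem 2 and Corollary 1

**Sample size.** For $x,y\in[0,1]$,

$$(1-p+pxy)-(1-p+px)(1-p+py)=p(1-p)(1-x)(1-y)\ge0 .$$

Applying this repeatedly in (1), and using P3, gives

$$M(S)\ge\prod_{j\in S}M(\{j\})\ge\beta^{|S|}.$$

Hence $\mathcal E$ holds if $|\hat M(S)-M(S)|\le2^{-\ell-1}\beta^\ell\xi$ for all $|S|\le\ell$. There are at most $(2K)^\ell$ such sets. By Hoeffding's inequality,

$$n=\Big\lceil2(\ell+1)\ln(2K)\,(2/\beta)^{2\ell}\,\xi^{-2}\Big\rceil$$

samples ensure that $\Pr(\mathcal E)\ge1-1/K$. The event covers all these sets at once, so the algorithm may choose among them adaptively. If it ever meets an undefined logarithm, it stops and is counted as failing.

**Recovery of the graph.** Fix a sample in $\mathcal E$. Call it a *fault* if CERTIFY answers incorrectly, or if FIT is inaccurate on a true child set. CERTIFY is called at most $R$ times, and FIT is called at most once for each child set. By Propositions 3 and 4, a fault occurs with probability at most $1/K+2/K$. Until a fault occurs, $\mathcal F$ is accurate.

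Split the $R$ rounds into $K$ blocks of $\lceil2\ln K/\omega\rceil$ rounds each. Consider the event that, throughout a given block, $\mathcal F$ is accurate and incomplete and no unlisted child set is proposed. By Proposition 2, its probability is at most

$$(1-\omega)^{2\ln K/\omega}\le K^{-2}.$$

Outside an event of probability $4/K$, there is therefore no fault, and each block adds a cause until none is left. As $m\le K$, all causes are found. Including the failure of $\mathcal E$, the total error probability is at most $5/K$.

**Accuracy.** The parameters $p_i$ and $a_{ij}$ are logistic functions of $u$ and $z_j$, so their errors are at most $\varepsilon_1/4$. Since $p_ia_{ij}$ and $\hat p_i\hat a_{ij}$ are at most $1/2$, each term $\ln(1-\hat p_i\hat a_{ij})$ has error at most $\varepsilon_1$. Thus $\ln(1-\hat q_j)$ has error at most $\xi+K\varepsilon_1\le\varepsilon$. The exponential is 1-Lipschitz on $(-\infty,0]$, so $|\hat q_j-q_j|\le\varepsilon$.

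**Running time.** One value of $\hat\Lambda$ costs $O(2^\ell\ell n)$ operations, and one value of $\hat\lambda_i$ or $e_{P,N}$ costs $O(2^\ell\ell)$. PROPOSE and CERTIFY need $K^{O(1)}\ln(RK)$ such values per round. Each call of FIT needs $O(K)$ values of $\hat\Lambda$, computed once, and $O(K\ln(K/\varepsilon_1))$ values of $e_{P,N}$.

Each of $2^\ell$, $\alpha^{-\ell}$, $\beta^{-\ell}$ and $(2/\tau)^\ell$ is at most $\exp\big(O(\ell\ln\frac1{\alpha\beta})\big)$, and $\ell=O(\ln K/(\alpha\gamma))$. Both $n$ and the total number of operations are therefore at most $K^c/\varepsilon^2$ for a suitable absolute constant $c_0$. This proves Theorem 2. ∎

**Proof of Corollary 1.** Chernoff bounds give the following estimates.

- A given observed node has more than $6\zeta m$ parents with probability at most $2^{-6\zeta m}\le K^{-4}$.
- A given cause has $|C_i|>3\zeta d/2$ with probability at most $e^{-\zeta d/12}$.
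- A given pair of causes has $|C_i\setminus C_k|<\zeta d/4$ with probability at most $e^{-\zeta d/16}$, since the mean is at least $\zeta d/2$.

For large enough $A$, a union bound excludes all these events with probability at least $1-1/K$.

Property P4 then holds with $\gamma=1/6$. Also $|C_i|\ge\frac A4\ln K$, which gives P5 when $A$ is large in terms of $\alpha$. Properties P1 and P2 hold by assumption, because $1/(\zeta m)\le1/2$.

Finally, the priors of the parents of any node sum to at most $6$. Using $1-p\ge e^{-2p}$ for $p\le1/2$, we obtain $\Pr(Y_j=0)\ge e^{-12}/2$, which is P3. ∎
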